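\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nc}{\tilde{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}

\begin{document}
\title{A sharp efficiency bound for least-squares estimation of the branching coefficient of a univariate Hawkes process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
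In this paper, we determine how much precision can be gained over the bin-count least-squares estimator of \citet{kirchner17}. Consider a stationary univariate Hawkes process whose excitement function is bounded, vanishes outside a known finite interval, and is otherwise unknown. Let $K\in(0,1)$ be its branching coefficient, and let the bins shrink at a suitable rate. We prove that the asymptotic variance of every regular estimator of $K$ is at least
$$
\min\Big\{\frac{2}{2+3K},\;1-K\Big\}
$$
times that of least squares, whatever the baseline intensity, the support and the shape of the excitement. The constant is optimal for every $K$. The proof reduces the comparison to an inequality for a killed random walk. In the second part of the paper, we turn to multivariate processes. As the fitted support grows, the efficiency for an entry of the branching matrix tends to the ratio of the harmonic to the arithmetic mean of the intensity of the excited component. For a fixed support, a bivariate example with rectangular excitement functions shows that no positive bound in terms of the spectral radius exists.

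\smallskip\noindent
Keywords: Hawkes process; branching coefficient; conditional least squares; asymptotic relative efficiency; information bound
\end{abstract}

\section{Introduction}

In this paper, we compute the worst-case efficiency of least squares for the branching coefficient $K$ of a univariate Hawkes process with bounded excitement of known finite support; see Theorem~\ref{main}. The benchmark is the best regular estimator that uses the exact event times and, like least squares, assumes no parametric shape. The answer is
\begin{equation}\label{rho}
\varrho(K):=\min\Big\{\frac{2}{2+3K},\,1-K\Big\}
=\begin{cases}2/(2+3K),&K\le 1/3,\\ 1-K,&K\ge 1/3.\end{cases}
\end{equation}
For $K=1/2$, for instance, no regular method can more than halve the asymptotic variance, and there are models in which the possible gain comes arbitrarily close to this factor.

It is not obvious that such a bound should exist. Least squares gives the same weight to all bins, although the conditional variance of a bin count is proportional to the intensity, which is unbounded. The classical efficiency bounds for heteroscedastic regression therefore give zero. And in two dimensions zero is the right answer: in Theorem~\ref{bivariate}, the efficiency for a weak crossexcitement tends to zero while the spectral radius of the branching matrix stays at most $3/4$. What survives in every dimension is a bound in the limit of long supports; see Theorem~\ref{long}.

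The model goes back to \citet{hawkes71}, its cluster representation to \citet{hawkes74}, and its likelihood theory to \citet{ogata78}. In one dimension, $K$ is the fraction of events that are triggered by earlier events. Its value in financial markets has been much debated; see \citet{filimonov12} and \citet{hardiman13}. Nonparametric methods based on second-order statistics include those of \citet{reynaud10} and \citet{bacry16}. \citet{kirchner17} regresses bin counts on their own past, obtains variance estimates, and reports confidence intervals for the branching matrix of limit-order-book data. He also points out that his estimator sees only the second-order structure of the data. Our question is how much information on $K$ the remaining structure can hold. Recent work of \citet{davis26} and \citet{duverger26} characterizes efficiency at a given parameter. To our knowledge, no bound that is uniform over excitement functions was known; see Section~\ref{earlier}.

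Section~\ref{setup} introduces the estimator and the benchmark. Section~\ref{bound} derives \eqref{rho} and compares it with earlier results. Section~\ref{refinements} treats multivariate processes, and Section~\ref{conclusion} concludes. The longer proofs are collected in Appendix~\ref{proofs}.

\section{Estimation of Hawkes processes}\label{setup}

In this section, we fix the model and define the two variances that we want to compare.

\subsection{The Hawkes process}

Let $N=(N^{(1)},\dots,N^{(d)})$ be the stationary point process with conditional intensities
$$
\lambda_i(t)=\eta_i+\sum_{j=1}^d\int h_{ij}(t-v)\,N^{(j)}(\d v),\qquad i=1,\dots,d.
$$
We write $H=(h_{ij})$ for the excitement function and $K=\int H(u)\,\d u$ for the branching matrix.

\begin{definition}\label{admissible}
The triple $(\eta,H,s)$ is \emph{admissible} if all $\eta_i$ are positive, all $h_{ij}$ are measurable, bounded, nonnegative and zero outside $(0,s]$, and the spectral radius of $K$ is less than one.
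\end{definition}

All parameters in this paper are admissible. The vector of mean intensities is $\Lambda=(I-K)^{-1}\eta$. We put $M_i(\d t):=N^{(i)}(\d t)-\lambda_i(t)\d t$ and $\lambda_i:=\lambda_i(0)$. For an $\R^d$-valued function $b$ of the lag, let
$$
N[b]:=\sum_{j=1}^d\int b_j(-v)\,N^{(j)}(\d v),\qquad \Nc[b]:=N[b]-\E N[b].
$$
The linear statistics of the last $s$ time units form the space
$$
\D:=\big\{a+N[b]:\ a\in\R,\ b\in L^2((0,s];\R^d)\big\}.
$$
By Lemma~\ref{basic}(a), $\D$ is closed in $L^2(\P)$, and $\ell_j(a+N[b]):=\int_0^s b_j$ is a well-defined continuous functional on $\D$. Note that $\lambda_i\in\D$ and $\ell_j(\lambda_i)=K_{ij}$. Let $X_j$ be the element of $\D$ with
\begin{equation}\label{riesz}
\E[X_jD]=\ell_j(D),\qquad D\in\D.
\end{equation}
For $D\in\D$, we write $D(t)$ for the same statistic computed at time $t$.

\subsection{The bin-count estimator}

We observe $N$ on $(0,T]$. For a bin size $\Delta=s/p$, $p\in\mathbb N$, let $Y_k:=N(((k-1)\Delta,k\Delta])\in\mathbb N_0^d$. Regress $Y_k$ on a constant and on $Y_{k-1},\dots,Y_{k-p}$ by ordinary least squares, over $p<k\le T/\Delta$. The branching-matrix estimator $\hat K$ of \citet{kirchner17} is the sum of the $p$ fitted coefficient matrices.

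The limit theorem in that paper concerns the approximating INAR($p$) sequence. We need a version for the Hawkes process itself.

\begin{proposition}\label{clt}
If $T\Delta\to\infty$ and $T\Delta^2\to0$, then $\sqrt T(\hat K_{ij}-K_{ij})$ converges in distribution to a centered normal law with variance
$$
V_{ij}:=\E\big[\lambda_iX_j^2\big].
$$
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_clt}.
\end{proof}

\subsection{The information bound}

We call an estimator $\check K_{ij}$ \emph{regular} at $(\eta,H)$ if its error, multiplied by $\sqrt T$, has a limit law that does not change when $(\eta_i,h_{i\cdot})$ is replaced by $(\eta_i,h_{i\cdot})+(a,b)/\sqrt T$, for any $a\in\R$ and any bounded $b\ge0$ on $(0,s]$. The error is always measured from the branching coefficient that generates the data.

\begin{proposition}\label{information}
The smallest variance of the limit law of an estimator of $K_{ij}$ that is regular at $(\eta,H)$ is
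\begin{equation}\label{Vstar}
V^*_{ij}:=\sup_{D\in\D\setminus\{0\}}\frac{\ell_j(D)^2}{\E[D^2/\lambda_i]}.
\end{equation}
\end{proposition}
\begin{proof}
This is the variance form of the convolution theorem, which \citet{duverger26}, Theorem 2.1, establish for Hawkes processes. Appendix~\ref{pf_information} gives the standard argument under our assumptions.
\end{proof}

If the functions $h_{i1},\dots,h_{id}$ are bounded away from zero on $(0,s]$, the parameter can be perturbed in both directions. The expansion \eqref{lan} and H\'ajek's theorem then show that $V^*_{ij}$ also bounds the local asymptotic minimax risk of arbitrary estimators under squared loss.

\begin{definition}
The \emph{efficiency} of $\hat K_{ij}$ is $\eff_{ij}(\eta,H,s):=V^*_{ij}/V_{ij}$.
\end{definition}

By \eqref{riesz} and the Cauchy--Schwarz inequality, $\eff_{ij}\le1$. A change of the time unit multiplies $V_{ij}$ and $V_{ij}^*$ by the same factor, so it does not affect the efficiency. For $d=1$, we drop all indices and write $h$ for $H$.

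\subsection{Intuition of the bound}

In one dimension, $V$ turns out to be a sum of two terms. The first is the price of separating weak excitement, spread over $(0,s]$, from the baseline. An efficient method does this mainly in calm periods, where the noise level is $\eta$ instead of $\Lambda$. This suggests the factor $\eta/\Lambda=1-K$.

The second term comes from the randomness within clusters, and it dominates when clusters are rare. An efficient method then simply counts clusters and events, whereas least squares gives extra weight to large clusters. This will produce the factor $2/(2+3K)$. The main work is to show that no excitement function, however irregular, is worse than both of these cases.

\section{The efficiency bound}\label{bound}

In this section, we first bound $V^*$ from below, then compute $V$ in the univariate case, and finally compare the two.

\subsection{A lower bound for all regular estimators}

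\begin{proposition}\label{lower}
In every dimension,
$$
V^*_{ij}\ \ge\ \frac{K_{ij}}{\Lambda_j}+\eta_i\,\E X_j^2 .
$$
\end{proposition}
\begin{proof}
Denote the right-hand side by $v$. Let $Z:=\int h_{ij}(-u)N^{(j)}(\d u)$ and $D:=Z/\Lambda_j+\eta_iX_j$. By \eqref{riesz}, $\ell_j(D)=v$. The Cauchy--Schwarz inequality gives
$$
D^2\le(Z+\eta_i)\big(Z/\Lambda_j^2+\eta_iX_j^2\big)\le\lambda_i\big(Z/\Lambda_j^2+\eta_iX_j^2\big).
$$
As $\E Z=K_{ij}\Lambda_j$, we get $\E[D^2/\lambda_i]\le v$. Now insert $D$ in \eqref{Vstar}.
\end{proof}

The proof splits the intensity according to the origin of an event. In effect, it uses the information of an observer who knows which events are immigrants. This is the complete-data view familiar from EM algorithms; see \citet{veen08}.

\subsection{The variance of least squares}

Let $d=1$ and $0<K<1$. We put
$$
r:=1-K,\qquad F(u):=\int_0^uh(v)\,\d v,\qquad \mu:=\int_0^s u\,h(u)\,\d u .
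$$

\begin{proposition}\label{variance}
We have $X=(r/\Lambda)\Nc[w]$, where $w(u):=1+K-F(u)-F(s-u)$ for $0<u\le s$. Furthermore,
\begin{equation}\label{Vformula}
\E X^2=\frac{r(rs+2\mu)}{\Lambda}\qquad\text{and}\qquad V=r(rs+2\mu)+\frac{\Theta}{\Lambda},
\end{equation}
where the number $\Theta=\Theta(h,s)$, given in \eqref{Theta}, does not depend on $\eta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf_variance}.
\end{proof}

The formula for $w$ is of the type known from the inversion of Toeplitz operators \citep{gohberg72}; we verify it directly. The number $\Theta$ is a normalized third cumulant. The following inequality for it is the central step of the paper.

\begin{proposition}\label{walk}
For every admissible $h$ and $s$,
$$
\Theta(h,s)\le\max\Big\{K+\frac32K^2,\ \frac{K}{1-K}\Big\}=\frac{K}{\varrho(K)}.
$$
For fixed $h$, we have $\Theta(h,s)\to K+\frac32K^2$ as $s\to\infty$.
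\end{proposition}
\begin{proof}
We express $\Theta$ through a random walk with step density $h/K$ that is killed with probability $r$ before each step; see Appendix~\ref{pf_walk}.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{main}
Let $d=1$, let $(\eta,h,s)$ be admissible, and let $0<K<1$. Then
$$
\eff(\eta,h,s)\ \ge\ \varrho(K).
$$
Moreover, for every such $h$,
\begin{equation}\label{limits}
\lim_{s\to\infty}\lim_{\eta\to0}\eff(\eta,h,s)=\frac{2}{2+3K},\qquad
\lim_{\eta\to0}\lim_{s\to\infty}\eff(\eta,h,s)=1-K.
\end{equation}
Consequently, for each $s>0$ and $K\in(0,1)$, the infimum of the efficiency over all admissible $(\eta,h)$ with $\int h=K$ equals $\varrho(K)$.
\end{theorem}

\begin{proof}
As $\eta=r\Lambda$, Propositions~\ref{lower} and~\ref{variance} give
\begin{equation}\label{Vstarlower}
V^*\ge r\cdot r(rs+2\mu)+\frac K\Lambda .
\end{equation}
We compare this with \eqref{Vformula} term by term. We have $r\ge\varrho(K)$ by definition and $K\ge\varrho(K)\Theta$ by Proposition~\ref{walk}. Hence $V^*\ge\varrho(K)V$.

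For the first limit, let $E$ be the event that $[-s,0)$ contains no point, and let $p_0:=\P[E]\ge1-\Lambda s$. On $E$, we have $\lambda=\eta$, and $D=a+N[b]$ equals $a$. Therefore
$$
\Lambda\,\ell(D)=\E D-a=\E\big[D\,(1-1_E/p_0)\big].
$$
By the Cauchy--Schwarz inequality,
$$
\Lambda V^*\le\frac1\Lambda\E\big[\lambda(1-1_E/p_0)^2\big]=K+r\Big(\frac1{p_0}-1\Big).
$$
Together with \eqref{Vstarlower}, this shows that $\Lambda V^*\to K$ as $\eta\to0$. At the same time $\Lambda V\to\Theta$, so the efficiency tends to $K/\Theta$. By Proposition~\ref{walk}, $K/\Theta\to2/(2+3K)$ as $s\to\infty$.

For the second limit, Theorem~\ref{long} below gives $\eff\to r/\E[\eta/\lambda]$ as $s\to\infty$. If $h$ vanishes beyond $s_0$, then $1-\Lambda s_0\le\P[\lambda=\eta]\le\E[\eta/\lambda]\le1$. So $\E[\eta/\lambda]\to1$ as $\eta\to0$.

The last claim follows because a change of the time unit brings any support to the prescribed one.
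\end{proof}

Thus the two branches of \eqref{rho} come from the same two limits, taken in opposite orders. Every shape of excitement becomes least favorable on a suitable scale.

\subsection{Comparison with earlier results}\label{earlier}

\subsubsection*{Hawkes processes}
\citet{kirchner18} compare the bin-count estimator with maximum likelihood by simulation. \citet{poignard26} study least squares on bin counts in parametric models and also compare it with maximum likelihood numerically.

The two closest papers are the following. \citet{davis26} treat finite-dimensional models with compact memory. They show that the loss of an estimating equation, least squares included, is the part of the score that is orthogonal to its weights. \citet{duverger26} obtain the semiparametric information bound, as well as Bernstein--von Mises theorems under further conditions. In both papers, the relevant variance is described by a projection under the stationary law at a given parameter. Proposition~\ref{information} is of this kind, and we do not claim it as new. Our contribution is to solve the resulting extremal problem over all parameters.

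The known finite support matters for the rate. For long-memory classes of excitement functions, \citet{herrera26} shows that $K$ cannot be estimated uniformly at rate $T^{-1/2}$.

\subsubsection*{Classical efficiency bounds}
Theorem~\ref{main} is modeled on the bound $0.864$ of \citet{hodges56} for the Wilcoxon test against the $t$-test. For regression with error variances between $v_1$ and $v_2$, the Kantorovich inequality bounds the efficiency of least squares from below by $4v_1v_2/(v_1+v_2)^2$; see \citet{bloomfield75}. In our case $v_2=\infty$. We use instead that the regressors and the error variance are generated by the same function $h$.

\section{Refinements}\label{refinements}

We now ask what remains of Theorem~\ref{main} for multivariate processes.

\subsection{Long supports}

To avoid a cut-off error, one may choose $s$ much larger than the range of the excitement. In this limit, the efficiency has a simple form.

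\begin{theorem}\label{long}
Let $d\ge1$ and let $(\eta,H,s_0)$ be admissible. Then, for all $i$ and $j$,
$$
\lim_{s\to\infty}\eff_{ij}(\eta,H,s)=\frac{1}{\E[\lambda_i]\,\E[1/\lambda_i]}\ \ge\ \frac{\eta_i}{\Lambda_i}.
$$
If $\eta$ is replaced by $\varepsilon\eta$, the right-hand side does not change, and the limit converges to it as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_long}.
\end{proof}

For long supports, the sharp bound is therefore the fraction of immigrants among the events of the excited component.

\subsection{A bivariate example}

For market and limit orders, \citet{kirchner17} estimates the branching matrix
$\left(\begin{smallmatrix}0.62&0.03\\0.55&0.54\end{smallmatrix}\right)$.
The smallness of the upper right entry is one of his main findings. A matrix of this pattern already rules out a multivariate version of Theorem~\ref{main}.

\begin{theorem}\label{bivariate}
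Let $d=2$, $s=1$, $\eta_1=\eta_2=\varepsilon\in(0,1]$, and
$$
H(u)=1_{(0,1]}(u)\begin{pmatrix}1/2&\kappa\\1/2&1/2\end{pmatrix},\qquad 0\le\kappa\le1/8 .
$$
The spectral radius of $K$ is at most $3/4$, and there are absolute constants $c,C>0$ with
$$
c\,(\kappa+\varepsilon)\le\eff_{12}\le C\,(\kappa+\varepsilon).
$$
\end{theorem}
\begin{proof}
See Appendix~\ref{pf_bivariate}.
\end{proof}

For $\kappa=0$, the efficiency tends to zero at a fixed branching matrix. For $\kappa=\varepsilon$, it tends to zero along models whose excitement functions are all positive on $(0,1]$. The reason is that an isolated event of component 2 is a nearly noiseless test of $h_{12}$. Least squares pools such events with those inside bursts of component 1, where the noise is much larger.

\section{Conclusion}\label{conclusion}

For the branching coefficient of a univariate Hawkes process, the largest possible gain in asymptotic variance over the bin-count estimator is the factor $\max\{1+3K/2,\,1/(1-K)\}$. The gain is modest unless $K$ is close to one. Near criticality, and for weak crossexcitements between sparse event streams, it can be arbitrarily large.

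These statements concern the limit $T\to\infty$ at a fixed parameter, a fitted support that covers the true one, and regular competitors that make no parametric assumption. For $d\ge2$ and a fixed support, we have not determined the worst case at a branching matrix with strictly positive entries.

\begin{thebibliography}{99}\small
\bibitem[Bacry and Muzy(2016)]{bacry16} Bacry, E. and Muzy, J.-F. (2016). First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory}, 62:2184--2202.
\bibitem[Bloomfield and Watson(1975)]{bloomfield75} Bloomfield, P. and Watson, G.~S. (1975). The inefficiency of least squares. \emph{Biometrika}, 62:121--128.
\bibitem[Davis and Kresin(2026)]{davis26} Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
\bibitem[Davydov(1968)]{davydov68} Davydov, Yu.~A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13:691--696.
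\bibitem[Duverger and Rousseau(2026)]{duverger26} Duverger, M. and Rousseau, J. (2026). The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.
\bibitem[Filimonov and Sornette(2012)]{filimonov12} Filimonov, V. and Sornette, D. (2012). Quantifying reflexivity in financial markets: toward a prediction of flash crashes. \emph{Phys. Rev. E}, 85:056108.
\bibitem[Gohberg and Semencul(1972)]{gohberg72} Gohberg, I. and Semencul, A. (1972). On the inversion of finite Toeplitz matrices and their continuous analogs. \emph{Mat. Issled.}, 7:201--223.
\bibitem[Hardiman et~al.(2013)]{hardiman13} Hardiman, S., Bercot, N., and Bouchaud, J.-P. (2013). Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B}, 86:442.
\bibitem[Hawkes(1971)]{hawkes71} Hawkes, A.~G. (1971). Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika}, 58:83--90.
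\bibitem[Hawkes and Oakes(1974)]{hawkes74} Hawkes, A.~G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.}, 11:493--503.
\bibitem[Herrera-Mar\'in(2026)]{herrera26} Herrera-Mar\'in, M. (2026). Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.
\bibitem[Hodges and Lehmann(1956)]{hodges56} Hodges, J.~L. and Lehmann, E.~L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27:324--335.
\bibitem[Jovanovi\'c et~al.(2015)]{jovanovic15} Jovanovi\'c, S., Hertz, J., and Rotter, S. (2015). Cumulants of Hawkes point processes. \emph{Phys. Rev. E}, 91:042802.
\bibitem[Kirchner(2017)]{kirchner17} Kirchner, M. (2017). An estimation procedure for the Hawkes process. \emph{Quant. Finance}, 17:571--595. arXiv:1509.02017.
\bibitem[Kirchner and Bercher(2018)]{kirchner18} Kirchner, M. and Bercher, A. (2018). A nonparametric estimation procedure for the Hawkes process: comparison with maximum likelihood estimation. \emph{J. Stat. Comput. Simul.}, 88:1106--1116.
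\bibitem[Ogata(1978)]{ogata78} Ogata, Y. (1978). The asymptotic behaviour of maximum likelihood estimators for stationary point processes. \emph{Ann. Inst. Statist. Math.}, 30:243--261.
\bibitem[Poignard and Potiron(2026)]{poignard26} Poignard, B. and Potiron, Y. (2026). Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696.
\bibitem[Reynaud-Bouret and Schbath(2010)]{reynaud10} Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.}, 38:2781--2822.
\bibitem[van~der Vaart(1998)]{vaart98} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Veen and Schoenberg(2008)]{veen08} Veen, A. and Schoenberg, F.~P. (2008). Estimation of space--time branching process models in seismology using an EM-type algorithm. \emph{J. Amer. Statist. Assoc.}, 103:614--624.
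\end{thebibliography}

\appendix
\section{Proofs}\label{proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend on $(\eta,H)$ and may change from line to line.

\subsection{Preliminaries}

We use the representation of $N$ as a Poisson process of independent clusters \citep{hawkes74}. Let $\Psi:=\sum_{n\ge1}H^{*n}$. For small $c$, the matrix $\int e^{cu}H(u)\d u$ has spectral radius below one. As $H$ is bounded and $\Psi=H+H*\Psi$, the entries of $\Psi(u)$ are at most $Ce^{-cu}$.

\begin{lemma}\label{basic}
The following statements hold with constants that do not depend on $s$.
\begin{itemize}
\item[(a)] $c\|b\|_2^2\le\Var N[b]\le C\|b\|_2^2$ for all $b\in L^1\cap L^2(\R;\R^d)$.
\item[(b)] The factorial cumulant densities of any fixed order are bounded by $C\exp(-c\max_{k,l}|t_k-t_l|)$.
\item[(c)] $|\cum(\lambda_i,N[b],N[b])|\le C\|b\|_2^2$. For $D\in\D$, we have $\E[\lambda_iD^2]\le C\,\E D^2$ and $\E D^2\le C\,\E[D^2/\lambda_i]$.
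\item[(d)] The strong-mixing coefficient $\alpha(x)$ between the events before time $0$ and those after time $x$ tends to zero as $x\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The spectral density matrix is proportional to $(I-\hat H)^{-1}\diag(\Lambda)(I-\hat H^*)^{-1}$; see \citet{hawkes71}. Both $I-\hat H$ and its inverse $I+\hat\Psi$ are bounded.

(b) These densities count tuples of distinct points of one cluster. They are finite sums over the family trees that such points can span; see \citet{jovanovic15}. The root contributes an entry of $\Lambda$, each edge contributes an entry of $\Psi$, and the times of the additional branch points are integrated out. The total edge length is at least the diameter of the set of vertices, so the bound follows from the decay of $\Psi$.

(c) A joint cumulant of $N[f_1],\dots,N[f_n]$ is a sum over the partitions of $\{1,\dots,n\}$. In each term, the functions within a block are multiplied componentwise, and these products are integrated against a factorial cumulant density. Since $H$ is bounded with bounded support, (b) gives the first claim. With (a), the second follows. The third follows from $(\E D^2)^2\le\E[\lambda_iD^2]\,\E[D^2/\lambda_i]$.

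(d) The clusters that start before and after time $0$ are independent. The expected number of points after $x$ in clusters of the first kind is at most $Ce^{-cx}$.
\end{proof}

Define the operator $\Gamma$ on $L^2((0,s];\R^d)$ by $\langle b,\Gamma b'\rangle=\Cov(N[b],N[b'])$. By (a) and (b),
\begin{equation}\label{Gamma}
\Gamma b=\diag(\Lambda)b+\gamma*b\ \text{ on }(0,s],\qquad |\gamma(u)|\le Ce^{-c|u|},\qquad cI\le\Gamma\le CI .
\end{equation}
Let $1_j$ be the constant function whose value is the $j$-th unit vector. Then \eqref{riesz} says that
\begin{equation}\label{g}
X_j=\Nc[g],\qquad g:=\Gamma^{-1}1_j .
\end{equation}

\subsection{Proof of Proposition~\ref{clt}}\label{pf_clt}

Here the constants may depend on $s$. Write $X:=X_j$. Let $\D_\Delta\subset\D$ consist of the statistics for which $b$ is constant on each of the $p$ lag bins, and let $\Pi$ denote averaging over these bins. Let $X_\Delta=\Nc[g_\Delta]$ and $D_\Delta=\Lambda_i+\Nc[b_\Delta]$ be the orthogonal projections on $\D_\Delta$ of $X$ and of $N^{(i)}((0,\Delta])/\Delta$. By the martingale property, $D_\Delta$ is also the projection of $\bar\lambda:=\Delta^{-1}\int_0^\Delta\lambda_i(t)\d t$.

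The functions $g_\Delta$ and $b_\Delta$ are bounded uniformly in $\Delta$. Indeed, $\Pi\Gamma g_\Delta=1_j$, and $\Pi\Gamma b_\Delta$ consists of averages of entries of $\gamma$. So \eqref{Gamma} bounds both functions first in $L^2$ and then in the supremum norm.

\medskip\noindent\emph{Step 1: the bias.}
For $b$ in the Sobolev space $W^{1,2}(0,s)$, extended by zero, we have on $(0,s)$
$$
(\gamma*b)'=\gamma(\cdot)b(0)-\gamma(\cdot-s)b(s)+\gamma*b'.
$$
Hence $b\mapsto\gamma*b$ is a compact operator on $W^{1,2}(0,s)$. As $\Gamma$ is injective, the Fredholm alternative gives $g\in W^{1,2}(0,s)$. It follows that
$\|X-X_\Delta\|_2\le C\|g-\Pi g\|_2\le C\Delta$.

The function $\phi:=\diag(\Lambda)g+\gamma*g$ is bounded on $\R$ and equals $1_j$ on $(0,s]$. So, for $0\le t\le\Delta$,
$$
\E[X\lambda_i(t)]=\sum_l\int_0^s h_{il}(u)\phi_l(u-t)\,\d u=K_{ij}+O(\Delta).
$$
Therefore $\ell_j(D_\Delta)=\E[X_\Delta\bar\lambda]=K_{ij}+O(\Delta)=K_{ij}+o(T^{-1/2})$.

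\medskip\noindent\emph{Step 2: variances of sample means.}
Let $\mathbb A$ denote the average over the shifts by $t_k=(k-1)\Delta$, $p<k\le T/\Delta$. A \emph{cell} is the centered count of one component in one bin within $(-s,\Delta]$. A \emph{window statistic} is either the constant $1$ or a variable $\Nc[f]$ with $|f|\le C$ and $f$ supported in $[-\Delta,s]$. For window statistics $W,W'$ and distinct cells $Z,Z'$, we claim that
\begin{equation}\label{samplevar}
\begin{aligned}
\Var\mathbb A(WW')&\le C/T,&\qquad \Var\mathbb A(WZ)&\le C\Delta^2/T,\\
\Var\mathbb A(Z^2)&\le C\Delta^2/T,& \Var\mathbb A(ZZ')&\le C\Delta^3/T .
\end{aligned}
\end{equation}
Each variance is at most $C\Delta/T$ times the sum over $k\in\mathbb Z$ of the absolute covariances between the product and its shift by $k\Delta$. For centered factors, such a covariance is a fourth cumulant plus two products of covariances. If one factor is $1$, it is a single covariance. By Lemma~\ref{basic}(b) and the partition formula, a cumulant that involves $m$ distinct cells is $O(\Delta^m)$, because distinct cells must lie in different blocks. Every term also carries a factor $e^{-c|k|\Delta}$.

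For $WW'$, the sum is thus $O(1/\Delta)$. For $WZ$ and $Z^2$, the term $k=0$ is $O(\Delta)$ and the others are $O(\Delta^2e^{-c|k|\Delta})$. For $ZZ'$, at most three terms involve coinciding cells. These are $O(\Delta^2)$, and the others are $O(\Delta^4e^{-c|k|\Delta})$. This proves \eqref{samplevar}. If $W'=\Nc[f]$, the same expansion improves the first bound to $C\|f\|_1/T$.

\medskip\noindent\emph{Step 3: linearization.}
Equip $\D_\Delta$ with the inner product of $L^2(\P)$, and put $\zeta:=N^{(i)}((0,\Delta])/\Delta-D_\Delta$. Define an operator $\Sigma$ on $\D_\Delta$ and a vector $\xi\in\D_\Delta$, both depending on the sample, by
$$
\langle D,\Sigma D'\rangle=\mathbb A(DD'),\qquad\langle\xi,D\rangle=\mathbb A(D\zeta).
$$
Then $\E\Sigma=I$ and $\E\xi=0$. By Lemma~\ref{basic}(a), the constant $1$ and the $dp$ variables $\Delta^{-1/2}Z$, with $Z$ a cell in $(-s,0]$, form a basis of $\D_\Delta$ whose Gram matrix is bounded above and below uniformly in $\Delta$. Also, $\zeta$ is $\Delta^{-1}$ times a further cell, minus a window statistic. Summing \eqref{samplevar} over the basis gives
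$$
\E\|\Sigma-I\|_{\mathrm{HS}}^2\le\frac{C}{T\Delta},\qquad
\E\|\xi\|^2\le\frac C{T\Delta},\qquad
\E\|(\Sigma-I)X_\Delta\|^2\le\frac CT .
$$
So $\|\Sigma^{-1}\|\le2$ with probability tending to one. On this event, the normal equations give
$$
\hat K_{ij}-\ell_j(D_\Delta)=\langle X_\Delta,\Sigma^{-1}\xi\rangle
=\mathbb A(X_\Delta\zeta)-\langle(\Sigma-I)X_\Delta,\Sigma^{-1}\xi\rangle .
$$
The last term is $O_\P(T^{-1/2}(T\Delta)^{-1/2})=o_\P(T^{-1/2})$.

\medskip\noindent\emph{Step 4: the limit.}
We have $\zeta=M_i((0,\Delta])/\Delta+(\bar\lambda-D_\Delta)$. The second summand is a window statistic $\Nc[f_\Delta]$ that is orthogonal to $X_\Delta$. It tends to zero in $L^2(\P)$, because $\bar\lambda\to\lambda_i$ and $\Pi h_{i\cdot}\to h_{i\cdot}$ in mean square. Hence $\|f_\Delta\|_1\to0$ by Lemma~\ref{basic}(a), and this summand contributes $o_\P(T^{-1/2})$ by Step 2.

Next, $X_\Delta-X(t)$ tends to zero in $L^2(\P)$ and has bounded moments of all orders, uniformly in $0\le t\le\Delta$. So $\E[\lambda_i(t)(X_\Delta-X(t))^2]\to0$ uniformly in these $t$. The isometry for stochastic integrals now yields
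$$
\sqrt T(\hat K_{ij}-K_{ij})=\frac1{\sqrt T}\int_s^TX(t)\,M_i(\d t)+o_\P(1).
$$
The central limit theorem for martingales with stationary ergodic increments completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{information}}\label{pf_information}

Let $D=a+N[b]$ with $b\ge0$ bounded, and perturb row $i$ by $x(a,b)/\sqrt T$, where $x\ge0$. The laws of the original and the perturbed process on $(0,s]$ differ by $o(1)$ in total variation. Indeed, both processes can be constructed to contain the process with the pointwise smaller parameters, and the three mean intensities have the same limit.

Given the events in $(0,s]$, the log-likelihood ratio is
\begin{multline}\label{lan}
\int_s^T\log\Big(1+\frac{xD(t)}{\sqrt T\lambda_i(t)}\Big)N^{(i)}(\d t)-\frac x{\sqrt T}\int_s^TD(t)\,\d t\\
=xS_T(D)-\frac{x^2}2\E[D^2/\lambda_i]+o_\P(1),
\end{multline}
where $S_T(D):=T^{-1/2}\int_s^T(D/\lambda_i)\,\d M_i$. This follows from Taylor's formula and the ergodic theorem, as $D/\lambda_i$ is bounded below and has all moments. The variables $S_T(D)$ converge jointly to centered normal variables $S(D)$, linear in $D$, with variance $\E[D^2/\lambda_i]$.

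Suppose that the normalized error of a regular estimator has a limit $Y$ with finite variance. Along a subsequence, it converges jointly with any finite set of the $S_T(D)$. Regularity and Le Cam's third lemma \citep[Theorem 6.6]{vaart98} give
$$
\E\Big[Y\exp\big(xS(D)-\tfrac12x^2\Var S(D)\big)\Big]=\E Y+x\,\ell_j(D),\qquad x\ge0 .
$$
Differentiating at $x=0$, we find $\Cov(Y,S(D))=\ell_j(D)$. By linearity, this extends to all bounded $b$. Hence $\ell_j(D)^2\le\Var(Y)\,\E[D^2/\lambda_i]$ on a dense subset of $\D$, and $\Var Y\ge V^*_{ij}$.

Conversely, by Lemma~\ref{basic}(c) and $\lambda_i\ge\eta_i$, there is a $D^*\in\D$ with $\E[D^*D/\lambda_i]=\ell_j(D)$ for all $D\in\D$. The statistic $K_{ij}+S_T(D^*)/\sqrt T$, which is tuned to the given parameter, has limit variance $V^*_{ij}$. It is regular at that parameter by the third lemma.\hfill$\square$

\subsection{Proof of Proposition~\ref{variance}}\label{pf_variance}

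Write $\psi$ for $\Psi$, and let $U(\d u):=\delta_0(\d u)+\psi(u)\d u$. On bounded functions on $\R$, define the commuting operators
$$
Pb(u):=\int h(v)b(u-v)\,\d v,\qquad P^*b(u):=\int h(v)b(u+v)\,\d v,
$$
and put $R:=(I-P)^{-1}$ and $R^*:=(I-P^*)^{-1}$. Let $M[b]:=\int b(-v)M(\d v)$. For bounded integrable $b$, the definition of the intensity gives $\Nc[b]=M[b]+\Nc[Pb]$. By iteration,
\begin{equation}\label{innovation}
\Nc[b]=M[Rb],\qquad \lambda-\Lambda=M[\psi],\qquad \Cov(N[b],N[b'])=\Lambda\langle b,R^*Rb'\rangle .
\end{equation}

Consider a random walk that starts at $0$, has independent steps $\tau_1,\tau_2,\dots$ with density $h/K$, and is killed with probability $r$ before each step. Its final position $G$ has law $rU$. For $u\in\R$, put
\begin{equation}\label{fq}
f(u):=\P[s+G<u],\qquad q:=1-f,\qquad\omega:=(q-P^*q)/r .
\end{equation}
Then $f=rR1_{(s,\infty)}$, so that $(I-P)q=r1_{(-\infty,s]}$ and
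$$
(I-P)\omega=(I-P^*)1_{(-\infty,s]}=1_{(-\infty,s]}\,\big(1-F(s-\cdot)\big).
$$
As $q=1$ on $(-\infty,s]$ and $h$ vanishes beyond $s$, we have $\omega=1$ on $(-\infty,0]$. The function $(I-P)1_{(-\infty,0]}$ equals $r$ for $u\le0$ and $F(u)-K$ for $u>0$. Subtracting it, we get $(I-P)(\omega1_{(0,\infty)})=w$, where $w$ is extended by zero outside $(0,s]$. Thus
\begin{equation}\label{Rw}
Rw=\omega1_{(0,\infty)},\qquad R^*Rw=R^*\omega=q/r\quad\text{on }(0,\infty).
\end{equation}
By \eqref{innovation}, $\Gamma w=\Lambda/r$ on $(0,s]$. This proves $X=(r/\Lambda)\Nc[w]$. Since $\int_0^sF=Ks-\mu$, we have $\int w=rs+2\mu$, and $\E X^2=\ell(X)$ has the stated value.

It remains to compute $V-\Lambda\E X^2=(r/\Lambda)^2\E\big[M[\psi]M[Rw]^2\big]$. For $t\le0$, consider the martingales
$$
A_t:=\int_{-\infty}^t\psi(-v)M(\d v),\qquad B_t:=\int_{-\infty}^t\omega(-v)M(\d v).
$$
Their integrands are bounded and decay exponentially, so all moments are finite. By the product rule, $\d(A_tB_t^2)$ is a martingale differential plus
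$$
\big(\psi\omega^2+\omega^2A_{t-}+2\psi\omega B_{t-}\big)N(\d t),
$$
with $\psi$ and $\omega$ evaluated at $u=-t$. By \eqref{innovation},
$$
\E[\lambda(t)A_{t-}]=\Lambda(R^*\psi-\psi)(u),\qquad\E[\lambda(t)B_{t-}]=\Lambda(R^*\omega-\omega)(u).
$$
Also, $R^*\omega-\omega=P^*q/r$ by \eqref{fq} and \eqref{Rw}. Hence
$$
\E[A_0B_0^2]=\Lambda\int_0^\infty\Big(\omega^2R^*\psi+\frac2r\,\psi\,\omega\,P^*q\Big)\d u .
$$
Put $\nu:=r\psi$ and $\sigma:=r^2(R^*\psi)1_{(0,\infty)}$. Then \eqref{Vformula} holds with
\begin{equation}\label{Theta}
\Theta:=\int\sigma\,\omega^2+2\int\nu\,\omega\,P^*q .
\end{equation}
\hfill$\square$

\subsection{Proof of Proposition~\ref{walk}}\label{pf_walk}

We keep the notation of Appendix~\ref{pf_variance}. Let $G'$ be an independent copy of $G$. On $(0,\infty)$, the variable $G$ has density $\nu$, and $G-G'$ has density $\sigma(u)=\E\,\nu(u+G')$. In particular, $\int\nu=K$ and $\int\sigma=(1-r^2)/2$. We put
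$$
y:=1-\omega=\frac{f-P^*f}{r},\quad A:=\P[G-G'>s],\quad B:=\P[G>s],\quad L:=\log\frac1r .
$$

\medskip\noindent\emph{Step 1: an identity.}
We have $\nu-P\nu=rh$, which vanishes on $(s,\infty)$. For $u>s$, it follows that $P\sigma(u)=\E\,P\nu(u+G')=\sigma(u)$. Since $f$ vanishes on $(-\infty,s]$, we obtain
\begin{equation}\label{orth}
\int\nu y=\frac1r\int f\,(\nu-P\nu)=0,\qquad\int\sigma y=\frac1r\int f\,(\sigma-P\sigma)=0,
\end{equation}
and $\int\nu P^*f=\int\nu f=A$. Insert $\omega=1-y$ and $P^*q=K-P^*f$ in \eqref{Theta}. As $(1-r^2)/2+2K^2=K+\frac32K^2$, this gives
\begin{equation}\label{Q}
Q:=\Theta-K-\frac32K^2=\int\sigma y^2+2\int\nu\,y\,P^*f-2A .
\end{equation}

\medskip\noindent\emph{Step 2: bounds on $y$.}
By the definitions of $f$ and $y$,
$$
f(u)-y(u)=\frac{P^*f(u)-Kf(u)}r=\int h(v)\,U\big([u-s,u-s+v)\big)\,\d v\ \ge0 .
$$
The $U$-measure of an interval is the expected number of visits of the killed walk. Restarting the walk at its first visit, we see that an interval of length $v$ has measure at most $U([0,v])$. With a further independent step $\tau_0$, we get
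$$
f-y\le\sum_{n\ge0}K^{n+1}\,\P[\tau_1+\dots+\tau_n\le\tau_0]\le\sum_{n\ge0}\frac{K^{n+1}}{n+1}=L,
$$
because on the $n$-th event $\tau_0$ is the largest of $n+1$ continuous i.i.d.\ variables. Hence
\begin{equation}\label{ybounds}
-L\le y\le f\le1_{(s,\infty)} .
\end{equation}
By \eqref{orth}, the positive and negative parts of $y$ satisfy
\begin{equation}\label{parts}
\int\sigma y_-=\int\sigma y_+\le A,\qquad\int\nu y_-=\int\nu y_+\le\int\nu f= A .
\end{equation}
Since $0\le P^*f\le K$, we deduce from \eqref{Q} that
\begin{equation}\label{first}
-4A\le Q\le(L+2K-1)A .
\end{equation}
For fixed $h$, we have $A\to0$ as $s\to\infty$. This proves the second claim of the proposition.

\medskip\noindent\emph{Step 3: bounds on $A$ and $B$.}
Given that the walk passes $s$, its further displacement $G''$ after the first passage is an independent copy of $G$, and $G-s>G''$. Thus
$A\ge B\,\P[G''\ge G']=B(1+r^2)/2$.

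On the other hand, $G-G'>s$ requires that the walk takes a first step. As $\tau_1\le s$, it also requires that the displacement after this step exceeds $G'$. Thus $A\le K(1-r^2)/2$. We record these two facts as
\begin{equation}\label{AB}
B-A\le\frac{1-r^2}{1+r^2}\,A,\qquad A\le\frac{K^2(1+r)}2 .
\end{equation}

\medskip\noindent\emph{Step 4: a second bound on $Q$.}
Let $K\le3/5$. Then $L<1$, so $|y|\le1$. Put $J:=\int_0^s\nu y^2$. By \eqref{ybounds} and \eqref{parts}, $J\le A$. On $(-\infty,s]$, the function $-y=P^*f/r$ is nonnegative and nondecreasing.

We split $\int\sigma y^2=\E[y(G-G')^2;\,G>G']$ into three parts. If $G-G'>s$, the integrand is at most $1$. If $G-G'\le s<G$, it is at most $L^2$. If $G\le s$, it is at most $y(G)^2$. Therefore
$$
\int\sigma y^2\le A+L^2(B-A)+J .
$$
Furthermore, $P^*f=-ry$ on $(0,s]$. With \eqref{parts} for the integral over $(s,\infty)$, we get
$$
\int\nu\,y\,P^*f\le-rJ+KA .
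$$
So \eqref{Q} yields $Q\le(2K-1)(A+J)+L^2(B-A)$. By \eqref{AB},
\begin{equation}\label{second}
Q\le\big(2K-1+(2K-1)_++\chi(K)\big)A,\qquad\chi(K):=L^2\,\frac{1-r^2}{1+r^2}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Note that
$$
\frac K{1-K}-K-\frac32K^2=\frac{K^2(3K-1)}{2r}.
$$
In view of \eqref{AB}, it suffices to find a number $z$ with $Q\le zA$ such that $z\le0$ or $z\,r(1+r)\le3K-1$. For $K\le3/5$, we take the factor in \eqref{second}. The function $\chi$ is increasing, and
$$
\chi(2/5)<0.13<\tfrac15,\qquad\chi(1/2)<0.29<\tfrac25,\qquad\chi(3/5)<0.61<\tfrac23 .
$$
\begin{itemize}
\item For $K\le2/5$, we have $z\le-\frac15+\chi(2/5)<0$.
\item For $2/5<K\le1/2$, we have $z\le2K-1+\frac25\le3K-1$ and $r(1+r)\le1$.
\item For $1/2<K\le3/5$, we have $z\le4K-\frac43$ and $r(1+r)\le\frac34$.
\end{itemize}
For $K>3/5$, we take $z=L+2K-1$ from \eqref{first}. As $rL\le1/e$ and $r(2K-1)\le1/8$,
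$$
z\,r(1+r)\le\frac75\Big(\frac1e+\frac18\Big)<\frac45<3K-1 .
$$
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{long}}\label{pf_long}

All constants are independent of $s$. Let $X:=X_j=\Nc[g]$ as in \eqref{g}. By \eqref{Gamma}, $cs\le\E X^2\le Cs$.

We first show that $|g|\le C$. The matrix $\diag(\Lambda)+\int\gamma$ is, up to normalization, the spectral density at zero, so it is invertible. Let $\bar g$ be the constant vector that it maps to the $j$-th unit vector. Then
$$
|\Gamma\bar g-1_j|(u)\le C\big(e^{-cu}+e^{-c(s-u)}\big),
$$
and hence $\|g-\bar g\|_2\le C$. So $\gamma*g$ is bounded, and $\diag(\Lambda)g=1_j-\gamma*g$ gives $|g|\le C$. By Lemma~\ref{basic}(b), every cumulant of $\Nc[g1_J]$ is then $O(|J|)$ for intervals $J$. Consequently, $\|\Nc[g1_J]\|_8\le C(1+|J|)^{1/2}$.

Now let $\varphi\in L^8(\P)$ be a centered function of the events in $[-s_0,0)$. We claim that
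\begin{equation}\label{decouple}
\sup\big\{|\E[\varphi XD]|:\ D\in\D,\ \|D\|_2\le1\big\}=o(\sqrt s).
\end{equation}
Put $x:=\sqrt s$, and take $s$ so large that $s_0<x<s/3$. Write $X=X'+X''$, where $X''$ is the centered contribution of the lags above $3x$. Write $D=D'+D''$, where $D''$ is the centered contribution of the lags above $2x$. By Lemma~\ref{basic}(a), $\|D'\|_2+\|D''\|_2\le C$. We have
$$
\E[\varphi XD]=\E[\varphi X'D]+\Cov(\varphi D',X'')+\Cov(X''D'',\varphi).
$$
The first term is $O(\sqrt x)$. In each covariance, the two arguments are separated by a time gap of at least $x$. For such variables, the inequality of \citet{davydov68} states that
$$
|\Cov(Y,Y')|\le C\alpha(x)^{1/4}\|Y\|_{8/5}\|Y'\|_8 .
$$
By H\"older's inequality, both covariances are $O(\alpha(x)^{1/4}\sqrt s)$. With Lemma~\ref{basic}(d), this proves \eqref{decouple}.

Taking $\varphi=\lambda_i-\Lambda_i$ and $D=X/\|X\|_2$, we get $V_{ij}=(\Lambda_i+o(1))\E X^2$. Next, take $\varphi=1/\lambda_i-\beta$ with $\beta:=\E[1/\lambda_i]$. By \eqref{riesz} and Lemma~\ref{basic}(c), uniformly in $D\in\D$,
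$$
\beta\,\ell_j(D)=\E[XD/\lambda_i]+o(\sqrt s)\,\E[D^2/\lambda_i]^{1/2}.
$$
Likewise, $\E[X^2/\lambda_i]=(\beta+o(1))\E X^2$. The supremum of $\E[XD/\lambda_i]$ over all $D\in\D$ with $\E[D^2/\lambda_i]=1$ is $\E[X^2/\lambda_i]^{1/2}$. Therefore $V^*_{ij}=(1/\beta+o(1))\E X^2$, and $\eff_{ij}\to1/(\Lambda_i\beta)$.

The remaining claims follow from $1-s_0\sum_l\Lambda_l\le\P[\lambda_i=\eta_i]\le\eta_i\beta\le1$, since $\Lambda$ is linear in $\eta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{bivariate}}\label{pf_bivariate}

Here all constants are absolute. The spectral radius is $1/2+\sqrt{\kappa/2}\le3/4$. All cumulants of $N$ are proportional to $\varepsilon$. For $\varepsilon=1$, the constants in Lemma~\ref{basic} can be chosen uniformly in $\kappa$. With $X_2=\Nc[g]$ as in \eqref{g}, we therefore have
\begin{equation}\label{scales}
\varepsilon\le\Lambda_l\le C\varepsilon,\qquad\|g\|_2\le\frac C\varepsilon,\qquad\frac c\varepsilon\le\E X_2^2=\int_0^1g_2\le\frac C\varepsilon .
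\end{equation}
Proposition~\ref{lower} gives $V^*_{12}\ge c(\kappa+\varepsilon)/\varepsilon$. The cumulant bound in Lemma~\ref{basic}(c) gives
$$
V_{12}\le\Lambda_1\E X_2^2+C\varepsilon\|g\|_2^2\le C/\varepsilon .
$$
This proves the lower bound on the efficiency.

For the upper bound, we look at simple configurations in the window $[-1,0)$. The number of clusters that meet the window is Poisson with mean at most $\Lambda_1+\Lambda_2\le C$. So the window is empty with probability at least $c$. An event has no children with probability at least $1/e$. Consider the case where exactly one cluster meets the window, and this cluster consists of an immigrant alone or of an immigrant and one child. It shows that each of the following configurations has density at least $c\varepsilon$:
\begin{itemize}
\item[(i)] a single event, of component 2, at lag $u$;
\item[(ii)] a single event, of component 1, at lag $u$;
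\item[(iii)] exactly two events, of component 1 at lag $u$ and of component 2 at lag $v<u$.
\end{itemize}

Let $D=a+N[b]$. The empty window and (i) yield
$$
\E[D^2/\lambda_1]\ge\frac{c\,a^2}{\varepsilon}+\frac{c\,\varepsilon}{\kappa+\varepsilon}\int_0^1(a+b_2)^2 .
$$
As $\ell_2(D)^2\le2a^2+2\int_0^1(a+b_2)^2$, we get $V^*_{12}\le C(\kappa+\varepsilon)/\varepsilon$.

In (ii) and (iii), we have $\lambda_1\ge1/2$. Writing $X_2=a+N[g]$, we obtain
\begin{align*}
V_{12}&\ge c\,\varepsilon\iint_{0<v<u<1}\Big(\big(a+g_1(u)\big)^2+\big(a+g_1(u)+g_2(v)\big)^2\Big)\,\d v\,\d u\\
&\ge\frac{c\,\varepsilon}2\int_0^1(1-v)\,g_2(v)^2\,\d v .
\end{align*}
By \eqref{scales}, $\int_0^{1-\delta}g_2\ge(c-C\sqrt\delta)/\varepsilon$, which is at least $c/(2\varepsilon)$ for a small absolute $\delta>0$. The Cauchy--Schwarz inequality then gives $\int_0^1(1-v)g_2^2\ge c/\varepsilon^2$. So $V_{12}\ge c/\varepsilon$, and $\eff_{12}\le C(\kappa+\varepsilon)$.\hfill$\square$

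\end{document}
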